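\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hs}{\mathcal{H}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}

\title{How Much Manifold Alignment Does Generalization Guarantee?\\
A $d^{-1/4}$ Law for Linear Explanations with Noisy Inputs and Touching Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does an accurate classifier have explanations that are aligned with the data manifold? For the raw gradient, the answer is known to be no. We show that SmoothGrad does have a guarantee, and we determine the best possible rate. We consider data on a $k$-dimensional manifold in $\R^d$, observed with Gaussian pixel noise, whose two balanced classes touch along the manifold. Holding the accuracy, the noise level and the scale of contact fixed, SmoothGrad with a suitable bandwidth has a root mean square fraction in tangent space of order at least $d^{-1/4}$, for every accurate model. A random vector achieves $\sqrt{k/d}$. In the worst case, no linear attribution method achieves more than a constant times $d^{-1/4}+\sqrt{k/d}$, even with access to labeled data. For bounded models and the mean fraction, the same law holds up to logarithms among all methods that make polynomially many non-adaptive queries. Finally, when the class boundary is smooth, we prove a bound without any dependence on $d$ for bounded models that tolerate the noise added by SmoothGrad. For small noise, the mean alignment on the images that noise causes to be misclassified is asymptotically at least the ratio of the optimal error to the model's error.
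\end{abstract}

\section{Introduction}

Bordt et al.\ \cite{bordt} proposed to judge a feature attribution by the fraction of it that lies in the tangent space of the data manifold. They found that post-hoc methods score higher than the gradient, and that SmoothGrad \cite{smilkov} leads on several high-dimensional datasets. Upsampling the images lowered the scores of all methods, but worked in favor of SmoothGrad. They conjectured that alignment becomes harder as $k/d$ decreases, and they proved that a network with zero test error can have poorly aligned gradients.

This leaves a basic question. SmoothGrad adds isotropic noise and knows nothing about the manifold. Is there a reason for it to find the tangent space that does not depend on how the model was built? We give the following answer.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
{\bf Main result.} Suppose that images carry Gaussian pixel noise, and that two balanced classes touch along the manifold at a scale that is a fixed, large multiple of the noise level. Then the root mean square alignment that high test accuracy guarantees to the best linear explanation method is of order $d^{-1/4}+\sqrt{k/d}$. For $k\le\sqrt d$, SmoothGrad attains it.
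\end{minipage}}
\end{center}

{\bf To see where the exponent comes from}, note that an accurate model has to change its output as we move along the manifold from one class to the other. This bounds the tangent part of its gradient from below. The orthogonal part can be arbitrarily large. Smoothing at bandwidth $\sigma$ limits the entire gradient to about $1/\sigma$, but it evaluates the model on inputs about which test accuracy may say nothing. If the pixel noise has standard deviation $s$, these inputs remain close in law to test images up to $\sigma\approx s\,d^{-1/4}$. This short argument gives the guarantee (Sec.~\ref{sec:upper}).

{\bf To show that the exponent cannot be improved}, we hide the classifier behind a weak Gaussian random field. The two are matched so that a linear method cannot suppress the field without suppressing the classifier as well (Sec.~\ref{sec:linear}). A second construction covers nonlinear methods with non-adaptive queries (Sec.~\ref{sec:query}). The gradient, Input $\times$ Gradient and Integrated Gradients have no guarantee beyond the order of chance (Sec.~\ref{sec:chance}).

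{\bf To remove the dimension from the guarantee}, it suffices that the model stays accurate under additional noise. For bounded models and smooth class boundaries, we give a bound with the optimal constant. It also shows that the explanation points across the class boundary (Sec.~\ref{sec:robust}).

\section{Related Work}

{\bf Perceptually aligned gradients.} Kaur et al.\ \cite{kaur} observed that randomized smoothing \cite{cohen} produces perceptually aligned gradients. Srinivas et al.\ \cite{srinivas} showed that alignment is equivalent to relative robustness against infinitesimal off-manifold noise, and analyzed the Bayes classifier. That robust models in general have this property is a hypothesis in their work, supported by experiments and heuristic arguments. Melamed et al.\ \cite{melamed} proved that two-layer networks trained on a linear subspace retain large orthogonal gradients. Tanay and Griffin \cite{tanay} related the fragility of a linear classifier to the tilt of its boundary. Theorem~\ref{thm:robust} is an inequality of this kind for arbitrary bounded models.

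{\bf Theory of explanation algorithms.} SmoothGrad is known to be stable and to agree in expectation with a form of LIME \cite{agarwal}. These results do not involve the data manifold. Explanations can be manipulated through the input \cite{dombrowski} or through the model \cite{anders}, and Proposition~\ref{prop:chance} is a simple instance of the latter idea. Bilodeau et al.\ \cite{bilodeau} proved that complete linear attributions can fail to reveal the local behavior of a model. We are not aware of an earlier minimax rate for manifold alignment.

{\bf Techniques.} The gradient bounds for Gaussian smoothing are classical \cite{bakry,salman}. Isoperimetry of generative models was used to study robustness in \cite{fawzi}. A relative change of order $d^{-1/2}$ in a Gaussian variance is hard to detect, a fact that also underlies sample amplification \cite{axelrod}. Our impossibility proofs use a pairwise correlation bound as in statistical query theory \cite{blum}, and a hidden direction as in query lower bounds for optimization \cite{risteski}.

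\section{Overview of our approach: Alignment in the worst case}

\subsection{Background}

\paragraph{Data manifolds and models.} A \emph{problem} consists of a $k$-dimensional manifold $\M\subset\R^d$, a distribution $\mu$ on $\M$ with finite moments of all orders, a labeling $y:\M\to\{-1,1\}$ and a noise level $s\ge0$. A test example is
\[
X=U+s\xi,\qquad Y=y(U),\qquad U\sim\mu,\quad \xi\sim\mathcal N(0,I_d)\ \text{independent}.
\]
This way of concentrating around a manifold is discussed in \cite[Appendix B]{bordt}. A \emph{model} is any measurable $f:\R^d\to\R$ of at most polynomial growth. It may be the difference of two logits, or of two class probabilities. We write $|\cdot|$ for the Euclidean norm and $\|Z\|_p=(\E|Z|^p)^{1/p}$.

\paragraph{Explanation algorithms.} With an independent $\xi'\sim\mathcal N(0,I_d)$, SmoothGrad is
\begin{equation}\label{eq:sg}
S_\sigma f(x)=\nabla_x\,\E f(x+\sigma\xi')=\sigma^{-1}\,\E\big[f(x+\sigma\xi')\,\xi'\big].
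\end{equation}
For Lipschitz $f$ this is the usual average of noisy gradients. We write $\hat S_\sigma f(x)$ for the Monte Carlo estimate of the last expression from $d$ draws of $\xi'$.

In our impossibility results, a method may also use side information $\D$. This consists of a random seed and any finite number $n$ of labeled examples, drawn independently from the problem. All maps are assumed measurable. We consider two classes of methods.
\begin{itemize}
\item A \emph{linear method} returns $Af=\int f\,d\alpha_0+\sum_{i=1}^d\int\partial_if\,d\alpha_i$. The $\alpha_i$ are $\R^d$-valued signed measures with finite absolute moments, and they may depend on $(x,\D)$ in any way. Examples are the gradient, Input $\times$ Gradient, Integrated Gradients \cite{sundararajan}, SmoothGrad, occlusion, least-squares LIME, and SHAP with a baseline or a background sample.
\item An \emph{$m$-query method} chooses $m$ points based on $(x,\D)$. It receives the value and all derivatives of $f$ at these points, and then computes its output in any way. The queries are non-adaptive.
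\end{itemize}

\subsection{When do two classes touch?}\label{sec:touch}

Some assumption on the labels is necessary. If the classes are two parallel planes, a linear classifier can be optimal and have its gradient and its SmoothGrad orthogonal to both. Let $P_u$ be the orthogonal projection onto the tangent space $\mathcal T_u$. We say that the classes \emph{touch at scale $L$} if
\begin{equation}\label{eq:touch}
\E[Yg(U)]\le L\;\E|P_U\nabla g(U)|
\end{equation}
for all smooth $g$ such that $g$ and $\nabla g$ grow at most polynomially. In words, a function can only separate the classes by varying along the manifold. Constant $g$ show that the classes are then balanced.

For balanced classes, (\ref{eq:touch}) follows from the $L^1$ Poincar\'e inequality. It therefore holds on every compact connected smooth manifold with a continuous positive density. It also holds for data generated by a decoder. Let $U=q(z,\zeta)$, where $z$ is standard Gaussian, $\zeta$ is an arbitrary independent nuisance variable, and the classes are balanced given $\zeta$. If $q$ is $C^1$ and $K$-Lipschitz in $z$, then Pisier's inequality $\E|h(z)-\E h(z)|\le\sqrt{\pi/2}\,\E|\nabla h(z)|$ \cite{pisier} and the chain rule give $L=\sqrt{\pi/2}\,K$. An isometric embedding of $\R^d$ into a larger space leaves $L$ unchanged.

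\subsection{Measuring alignment}

Following \cite{bordt}, the fraction in tangent space of an explanation $E$ computed at $X$ is
\[
\rho(E)=|P_UE|\,/\,|E|\in[0,1],\qquad \rho(0)=0.
\]
We study its mean $\E\rho$ and its root mean square $\|\rho\|_2$, taken over the test example and the randomness of the method. A uniformly random direction has $\|\rho\|_2=\sqrt{k/d}$.

\section{Results}

\subsection{Generalization gives SmoothGrad an alignment of order $d^{-1/4}$}\label{sec:upper}

The first theorem makes no assumption on the architecture, the training algorithm or the robustness of the model. The proof is in Appendix~\ref{apx:upper}.

\begin{theorem}[{\bf Guarantee for SmoothGrad}]\label{thm:upper}
Let $s>0$, let the classes touch at scale $L$, and let $\gamma\in(0,1]$. Put
\[
\sigma=s\sqrt{\gamma/2}\;d^{-1/4},\qquad \beta=\frac{\gamma^{3/2}s}{3L}\;d^{-1/4}.
\]
\begin{enumerate}
\item[(a)] Every model with $\E[Yf(X)]\ge\gamma\|f(X)\|_4>0$ satisfies $\|\rho(S_\sigma f(X))\|_2\ge\beta$.
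\item[(b)] Every model with $|f|\le1$ and $\E[Yf(X)]\ge\gamma$ satisfies
\[
\E\rho(S_\sigma f(X))\ge\beta\qquad\text{and}\qquad\E\rho(\hat S_\sigma f(X))\ge\beta/3-e^{-d/4}.
\]
\end{enumerate}
\end{theorem}

Part (a) applies to logits whose mean margin is comparable to their size. In part (b), $(1-\E[Yf(X)])/2$ is the test error when the label is drawn from the predicted probabilities. Any fixed advantage over guessing is thus enough.

\subsection{No linear method has a better guarantee}\label{sec:linear}

One might hope that another bandwidth, another smoothing kernel or a choice of baselines from the data would do better. The next theorem excludes all of these. The proof is in Appendix~\ref{apx:linear}.

\begin{theorem}[{\bf Limit of linear methods}]\label{thm:linear}
For every $\delta\in(0,1)$ there are constants $L$ and $C$ with the following property. For all $k\ge1$, all $d>2k$ and every linear method, there are a problem with $s=1$ whose classes touch at scale $L$, and a smooth model $f$, such that
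\[
\|f(X)-Y\|_4\le\delta\qquad\text{and}\qquad\|\rho(Af)\|_2\le C\Big(d^{-1/4}+\sqrt{k/d}\Big).
\]
\end{theorem}

The manifold in the proof is a finite union of disjoint affine subspaces. A single subspace suffices if the method uses no labeled examples.

Theorems~\ref{thm:upper} and~\ref{thm:linear} give the main result. Fix $\delta\le1/2$ and any $L$ at least as large as in Theorem~\ref{thm:linear}. Consider all problems with $s=1$ whose classes touch at scale $L$, and all smooth models with $\|f(X)-Y\|_4\le\delta$ and gradients of polynomial growth. Then, for $d>2k$,
\begin{equation}\label{eq:minimax}
\sup_{\text{linear methods}}\ \ \inf_{\text{problems, models}}\ \|\rho\|_2\ \asymp\ d^{-1/4}+\sqrt{k/d},
\end{equation}
with constants that depend only on $\delta$ and $L$. Indeed, Theorem~\ref{thm:upper}(a) applies with $\gamma=1/3$ and gives the first term. The second is attained by returning $f(x)$ times a random direction, since $\Pb(f(X)=0)\le1/16$.

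\subsection{Nonlinear processing of non-adaptive queries gains at most a logarithm}\label{sec:query}

Many methods square, threshold or otherwise transform what they observe. The following theorem covers them. The proof is in Appendix~\ref{apx:query}.

\begin{theorem}[{\bf Limit of non-adaptive methods}]\label{thm:query}
For every $\delta\in(0,1)$ there are constants $L$ and $C$ with the following property. For all $k,m\ge1$, all $d>2k$ and every $m$-query method, there are a problem with $s=1$ whose classes touch at scale $L$, and a smooth model $f:\R^d\to[-1,1]$, such that
\[
\Pb(f(X)=Y)\ge1-\delta\qquad\text{and}\qquad\E\rho\le C\Big(d^{-1/4}\log^{3/4}(md)+\sqrt{k/d}\Big).
\]
\end{theorem}

For $k\le\sqrt d$ and large $d$, the estimate $\hat S_\sigma$ is therefore optimal up to a factor of order $\log^{3/4}d$ among methods with polynomially many non-adaptive queries.

\subsection{The other gradient-based methods can stay at chance level}\label{sec:chance}

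The remaining three methods studied in \cite{bordt} can fail on every problem. A uniformly small change of the model is enough, so accuracy under noise does not help them either. The proof is in Appendix~\ref{apx:chance}.

\begin{proposition}[{\bf No guarantee without smoothing}]\label{prop:chance}
Fix a problem with $s>0$ and $d\ge2$, a $C^1$ model $f$, a baseline and $\delta>0$. There is a $C^1$ model $\tilde f$ with $\sup|\tilde f-f|\le\delta$ for which the gradient, Input $\times$ Gradient and Integrated Gradients all satisfy $\|\rho\|_2\le\sqrt{2k/d}+\delta$.
\end{proposition}

\section{Consequences for gradient-based explanations}

\subsection{High dimension lowers the guarantee and favors SmoothGrad}

Equation (\ref{eq:minimax}) proves a worst-case version of the dimension conjecture of \cite{bordt}. With all else fixed, the alignment that any linear method can guarantee tends to zero as $d$ grows. At the same time, the ratio between the guarantee of SmoothGrad and that of the gradient grows at least like $d^{1/4}$. Both trends agree qualitatively with the upsampling experiment of \cite{bordt}, although that experiment does not add pixel noise. The formula also locates a threshold. In the setting of (\ref{eq:minimax}), accuracy guarantees an unbounded improvement over chance if and only if $k=o(\sqrt d)$.

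\subsection{Accuracy under added noise removes the dimension}\label{sec:robust}

The factor $d^{-1/4}$ is the price of not knowing whether the model tolerates the noise that SmoothGrad adds. This tolerance can be measured, and it can be trained for. We now determine how much alignment it provides.

Let $\M$ be smooth, compact and without boundary, let $\mu$ have a smooth positive density $\pi_\mu$, and let the classes be separated by a nonempty smooth closed hypersurface $\Gamma\subset\M$. Let $\nu$ be a smooth tangent field with $|\nu|\le1$ that equals, on $\Gamma$, the unit normal of $\Gamma$ pointing into class $+1$. Near $\Gamma$, this is the direction in which an image changes its class fastest while staying on the manifold. Put
\[
b=\int_\Gamma\pi_\mu,\qquad\kappa=\sup_\M\big|\operatorname{div}(\pi_\mu\nu)/\pi_\mu\big|,\qquad e_\sigma=\sqrt{2/\pi}\;b\,\sigma .
\]
These quantities are intrinsic to $\M$. For $|f|\le1$, let the model label the perturbed image $X'=X+\sigma\xi'$ as $+1$ with probability $(1+f(X'))/2$. Let $\mathsf{Err}$ be the event that this label differs from $Y$, and let $\varepsilon_\sigma=\Pb(\mathsf{Err})$. Thus $\varepsilon_0$ is the test error. Finally, define
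\[
\rho_\nu=\frac{\max\{\langle S_\sigma f(X),\nu(U)\rangle,0\}}{|S_\sigma f(X)|}\ \le\ \rho(S_\sigma f(X)),
\]
with $0/0=0$.

\begin{theorem}[{\bf Accuracy under noise implies alignment}]\label{thm:robust}
In this setting, for every model with $|f|\le1$, every $s\ge0$ and every $\sigma>0$,
\begin{equation}\label{eq:robust}
\E[\rho_\nu\mid\mathsf{Err}]\ \ge\ \frac{e_\sigma}{\varepsilon_\sigma}-\sqrt{\pi/2}\;\kappa\sigma.
\end{equation}
\begin{enumerate}
\item[(a)] Fix a problem with $s=0$ and let $\sigma\to0$. The smallest possible error satisfies $\varepsilon_\sigma^\star=(1+o(1))e_\sigma$. Hence $\E[\rho_\nu\mid\mathsf{Err}]\ge\varepsilon^\star_\sigma/\varepsilon_\sigma-o(1)$, uniformly over models. If $\M$ lies in a hyperplane, then for each $r\in(0,1]$ there is a model for which both $\varepsilon^\star_\sigma/\varepsilon_\sigma$ and $\E[\rho\mid\mathsf{Err}]$ tend to $r$.
\item[(b)] Let $s>0$ and $\varepsilon_0\le b/(4\pi\kappa)$. Put $q=1+\log(1/\varepsilon_0)$ and $\sigma=s\,d^{-1/4}/\sqrt{2q}$. Then
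\[
\E[\rho_\nu\mid\mathsf{Err}]\ \ge\ \frac{e_s}{\varepsilon_0}\cdot\frac{d^{-1/4}}{12\sqrt q}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{apx:robust}. By (a), a model with twice the optimal error under small noise has mean alignment at least about $1/2$ on the images where errors occur. For an asymptotically optimal model, the direction of SmoothGrad on these images converges to $\nu$. This is more than tangency: a random tangent vector, which \cite{bordt} rightly reject as an explanation, does not have this property. Since $S_\sigma f$ is the gradient of the randomly smoothed classifier, (a) also proves a version of the observation in \cite{kaur}. Part (b) again uses test accuracy alone. It replaces the factor $s/L$ of Theorem~\ref{thm:upper} by $e_s/\varepsilon_0$, which need not be small when the pixel noise is small.

\section{Conclusion}

For touching classes under Gaussian pixel noise, generalization does constrain explanations. It guarantees SmoothGrad an alignment of order $d^{-1/4}$, and for $k\le\sqrt d$ no linear method has a guarantee of larger order. This guarantee is small in absolute terms, and its constant deteriorates when the classes are far apart relative to the noise. Accuracy under added noise gives much more.

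All our results concern the worst case. They do not explain why Integrated Gradients improves on the gradient for commonly trained networks. They also leave open whether a nonlinear method with adaptive queries can obtain a guarantee independent of $d$ from test accuracy alone.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{apx:upper}

\begin{proof}
Since $\rho$ is invariant under scaling, we may assume in both parts that $\|f(X)\|_4\le1$ and $\E[Yf(X)]\ge\gamma$. Write $S=S_\sigma f(X)$ and $X'=X+\sigma\xi'$.

We first show that the model remains accurate on $X'$. Let $a=\sigma^2/s^2$, and let $\Lambda$ be the density of $\mathcal N(0,(1+a)I_d)$ with respect to $\mathcal N(0,I_d)$, evaluated at $\xi$. Then $\E\,\phi(U,X')=\E[\phi(U,X)\Lambda]$ for every integrable $\phi$. A Gaussian integral gives
\begin{equation}\label{eq:lr}
\E\Lambda^q=\big[(1+a)^{q-1}(1-(q-1)a)\big]^{-d/2}\qquad\text{if }(q-1)a<1.
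\end{equation}
Here $a^2d=\gamma^2/4$, so $\E\Lambda^2=(1-a^2)^{-d/2}\le(1-\gamma^2/4)^{-1/2}\le1+\gamma^2/4$. Hence $\|\Lambda-1\|_2\le\gamma/2$, and Cauchy--Schwarz yields
\[
\E[Yf(X')]\ge\gamma/2,\qquad \E f(X')^2\le\|\Lambda\|_2\le\sqrt{5/4}.
\]
Now apply (\ref{eq:touch}) to $g(u)=\E f(u+s\xi+\sigma\xi')$. Its gradient is $\E S_\sigma f(u+s\xi)$, so Jensen's inequality gives
\begin{equation}\label{eq:core}
\frac{\gamma}{2L}\le\E|P_US|=\E\big[\rho(S)\,|S|\big].
\end{equation}
By (\ref{eq:sg}) and Bessel's inequality, $\sigma^2|S|^2\le\E[f(X')^2\mid X]$. Thus $\|S\|_2\le(5/4)^{1/4}/\sigma$, and (\ref{eq:core}) gives $\|\rho\|_2\ge(4/5)^{1/4}\gamma\sigma/(2L)\ge\beta$. If $|f|\le1$, then $|S|\le1/\sigma$, and (\ref{eq:core}) gives $\E\rho\ge\gamma\sigma/(2L)\ge\beta$.

Finally, let $|f|\le1$ and $\hat S=\hat S_\sigma f(X)$, and let $\Xi$ be the $d\times d$ matrix of noise draws. Then $|\hat S|\le\|\Xi\|_{\rm op}/(\sigma\sqrt d)$ and $\E|\hat S|^2\le2/\sigma^2$. Since $\hat S$ is conditionally unbiased, $\E|P_U\hat S|\ge\E|P_US|$. The event $\Omega=\{\|\Xi\|_{\rm op}\le3\sqrt d\}$ fails with probability at most $e^{-d/2}$ \cite{davidson}. Therefore
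\[
\E\rho(\hat S)\ge\frac\sigma3\,\E\big[|P_U\hat S|\,1_\Omega\big]\ge\frac\sigma3\Big(\frac\gamma{2L}-\frac{\sqrt2}\sigma e^{-d/4}\Big)\ge\frac\beta3-e^{-d/4}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:linear}}\label{apx:linear}

In this appendix and the next, $C$ denotes constants that depend only on $\delta$.

\subsection{A random problem}\label{apx:random}

Fix $\lambda=\lambda(\delta)\ge1$, to be chosen below. Draw $J$ independent \emph{pieces} $(c_j,W_j)$. The center $c_j$ is uniform on $[-R,R]^d$. Independently, $W_j$ is a uniformly random $d\times k$ matrix with orthonormal columns, and $w_j$ is its first column. To draw an example, choose $j$ uniformly and $z\sim\mathcal N(0,I_k)$, and put
\[
U=c_j+\lambda W_jz,\qquad Y=\sign z_1,\qquad X=c_j+a,\qquad a=\lambda W_jz+\xi.
\]
Since $d>2k$, the $J$ affine subspaces are almost surely disjoint and form a manifold. By Sec.~\ref{sec:touch} with $\zeta=j$, the classes touch at scale $L=\sqrt{\pi/2}\,\lambda$.

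For the piece of the test example we write $c$, $W$, $w$ and $P=WW^\top$. Given $W$, we have $a\sim\mathcal N(0,I+\lambda^2P)$. Put $d_\lambda=\E|a|^2=d+k\lambda^2$. The variable $\langle w,a\rangle=\lambda z_1+\langle w,\xi\rangle$ has law $\mathcal N(0,1+\lambda^2)$, and its sign differs from $Y$ with probability at most $1/\lambda$.

In a \emph{local experiment}, we fix the test input $x$, its index $j$, the side information $\D$ and all other pieces. We then draw $W,z,\xi$ from their prior laws and set $c=x-a$.

\begin{lemma}\label{lem:local}
Let $\Theta\in[0,1]$ be a function of the pieces, of $\D$, of the test variables $(j,z,\xi)$ and possibly of further independent randomness. Suppose that $\E\Theta\le\eta$ in every local experiment, where $\eta>0$. If $J\ge2n/\eta$ and $R$ is large enough, then $\E\Theta\le2\eta$ in the random problem.
\end{lemma}

\begin{proof}
With probability at least $1-n/J$, no example in $\D$ has index $j$. Given the indices and this event, $(c,W,z,\xi)$ has its prior law and is independent of $\D$ and of the other pieces. For fixed $a$, the total variation distance between the laws of $c+a$ and $c$ tends to zero as $R\to\infty$. By dominated convergence, for large $R$ the law of $(X,W,z,\xi)$ is within $\eta/2$ of the law under which $X$ is uniform on the cube and independent of $(W,z,\xi)$. The latter gives a mixture of local experiments.
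\end{proof}

\subsection{Two inequalities}

\begin{lemma}\label{lem:pair}
Let $\phi,\phi'$ be independent copies of a bounded random element of a separable Hilbert space, and let $B$ be a fixed Hilbert--Schmidt operator on that space with values in $\mathbb C^p$. Then $\E|B\phi|^2\le\|B\|_{\rm HS}^2\,(\E|\langle\phi,\phi'\rangle|^2)^{1/2}$.
\end{lemma}

\begin{proof}
With $Q=\E\,\phi\phi^*$, we have $\E|B\phi|^2=\operatorname{tr}(BQB^*)\le\|B\|_{\rm HS}^2\|Q\|_{\rm op}$. Moreover, $\|Q\|_{\rm op}^2\le\|Q\|_{\rm HS}^2=\E|\langle\phi,\phi'\rangle|^2$.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $Z$ be a centered Gaussian vector with covariance eigenvalues $\omega_1\ge\omega_2\ge\dots$, and let $0<N^2\le\sum_{i\ge5}\omega_i$. Then $\E|v+Z|^{-4}\le9N^{-4}$ for every fixed vector $v$.
\end{lemma}

\begin{proof}
Anderson's inequality \cite{anderson} states that $\Pb(|v+Z|\le t)\le\Pb(|Z|\le t)$, so we may take $v=0$. Group the eigendirections into consecutive blocks of five. This gives $|Z|^2\ge\sum_i\omega_{5i}Q_i$ with $Q_i\sim\chi^2_5$, and $\sum_i\omega_{5i}\ge N^2/5$. By Jensen's inequality, $\E|Z|^{-4}\le25N^{-4}\,\E Q_1^{-2}$, and $\E Q_1^{-2}=1/3$.
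\end{proof}

\subsection{The model and its explanation}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
{\bf Step 1, the model.} Trigonometric polynomials are dense in $L^8$ of a Gaussian measure. We can therefore choose $\lambda$, and then a real-valued finite sum $\psi(t)=\sum_l\psi_le^{i\theta_lt}$, such that $\|\psi(\langle w,a\rangle)-Y\|_8\le\delta/8$. Both depend only on $\delta$. Let $\ell^2=K\sqrt d$, with $K=K(\delta)$ chosen below. Let $G$ be an independent centered Gaussian field on $\R^d$ with covariance $\exp(-|x-x'|^2/2\ell^2)$. Almost surely, $G$ is smooth, and $G$ and $\nabla G$ grow at most polynomially. Define
\[
f=\sum_{j=1}^Jh_j+\frac\delta{16}\,G,\qquad h_j(x)=\exp\Big(\frac{d_\lambda-|x-c_j|^2}{2\ell^2}\Big)\,\psi(\langle w_j,x-c_j\rangle).
\]
The envelope of $h_j$ has the same width as the covariance of $G$.

{\bf Step 2, accuracy.} Let $h$ be the summand that belongs to the test example. Then $h(X)=V\psi(\langle w,a\rangle)$, where $V=\exp((d_\lambda-|a|^2)/2\ell^2)$. The moment generating function of a chi-square variable gives
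\[
1\le\E e^{t(|a|^2-d_\lambda)}\le e^{2t^2(1+\lambda^2)^2d}\qquad\text{for }|t|\le\frac1{4(1+\lambda^2)}.
\]
So for $p=1,\dots,8$ we have $\E V^p\to1$ as $K\to\infty$, uniformly in $d$ and $k$. Fix $K$ such that $\|V-1\|_8\le\delta/16$. By H\"older's inequality, $\|h(X)-Y\|_4\le\delta/4$. The field contributes at most $\delta/8$ in $L^4$. For fixed $d$ and $J$, the other summands are uniformly bounded and tend to zero at $X$ in probability as $R\to\infty$. Thus, for large $R$,
\begin{equation}\label{eq:acc}
\E(f(X)-Y)^4\le\delta^4/16,
\end{equation}
where the expectation includes the pieces and $G$.

{\bf Step 3, decomposing the explanation.} We may assume $d\ge6$, since otherwise the claimed bound on $\rho$ is trivial. Consider a local experiment. The map $A$ and the sum $h_{\rm rest}$ of the other summands are now fixed. Let $\Hs$ be the reproducing kernel Hilbert space of $G$. Its norm controls the suprema of a function and of its gradient. Hence $A:\Hs\to\R^d$ is bounded, and $AG\sim\mathcal N(0,AA^*)$.

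Let $\Pi$ project onto the orthogonal complement of the span of $Ah_{\rm rest}$ and four leading eigenvectors of $AA^*$. Put $B=\Pi A$ and $N=\|B\|_{\rm HS}$. Then $N^2$ is at most the sum of all but the four largest eigenvalues of $AA^*$. Since $\Pi Af=Bh+\frac\delta{16}BG$, we have, whenever $Af\ne0$,
\begin{equation}\label{eq:three}
\rho(Af)\le\|P(I-\Pi)\|_{\rm HS}+\frac{|PBh|}{|Af|}+\frac\delta{16}\,\frac{|PBG|}{|Af|}.
\end{equation}
The first term has second moment at most $5k/d$. If $N=0$, the other terms vanish. So let $N>0$. Lemma~\ref{lem:ball} gives
\begin{equation}\label{eq:denominator}
\E\big[\,|Af|^{-4}\,\big|\,W,a\,\big]\le CN^{-4}.
\end{equation}
The vector $BG$ is Gaussian and independent of $P$, so $\E|PBG|^4\le3(k/d)^2\,\E|BG|^4\le9(k/d)^2N^4$. By Cauchy--Schwarz, the third term of (\ref{eq:three}) has second moment at most $Ck/d$.

{\bf Step 4, the signal.} The functions $x+\Delta\mapsto e^{-|\Delta|^2/2\ell^2}(\Delta/\ell)^\alpha/\sqrt{\alpha!}$, for multi-indices $\alpha$, form an orthonormal basis of $\Hs$ \cite{steinwart}. Consequently, for $v\in\mathbb C^d$, the function
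\[
\phi_v(x+\Delta)=\exp\big(-|\Delta|^2/2\ell^2+v^\top\Delta/\ell\big)
\]
lies in the complexification of $\Hs$, and $\langle\phi_v,\phi_{v'}\rangle=\exp(v^\top\overline{v'})$. Since $x-c=a$,
\begin{equation}\label{eq:expand}
h=V\sum_l\psi_l\,e^{i\theta_l\langle w,a\rangle}\,\phi_{v_l},\qquad v_l=-a/\ell+i\theta_l\ell\,w.
\end{equation}
Write $(W,a)=(OW_0,Oa_0)$, where $W_0$ is fixed, $O$ is a Haar orthogonal matrix, and $a_0$ is independent of $O$. The event $\Omega=\{|a_0|^2\le4(1+\lambda^2)d\}$ fails with probability at most $e^{-d/2}$. Condition on a value of $a_0$ in $\Omega$. The scalar coefficients in (\ref{eq:expand}) are then fixed.

Take one $v=v_l=p+iq$. Both $|p|^2$ and $|q|^2$ are at most $C\sqrt d$. This is where the choice $\ell^2\asymp\sqrt d$ is used. Let primes denote the copies obtained from an independent $O'$. A coordinate $\zeta$ of a uniform unit vector satisfies $\E e^{t\zeta}\le e^{t^2/2d}$ and $\E\zeta^4\le3/d^2$. Since $\langle p,p'\rangle$ has the law of $|p|^2\zeta$, and likewise for $q$, Cauchy--Schwarz gives
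\[
\E|\langle\phi_v,\phi_{v'}\rangle|^4=\E e^{4\langle p,p'\rangle+4\langle q,q'\rangle}\le e^{16(|p|^4+|q|^4)/d}\le C.
\]
Lemma~\ref{lem:pair} now shows that $\E|B\phi_v|^2\le CN^2$. Next, let $e=Oe_0$ for any fixed unit vector $e_0$. The linear functional $e\otimes\phi\mapsto e^\top B\phi$ on $\mathbb C^d\otimes\Hs$ has norm $N$. Applying Lemma~\ref{lem:pair} to $e\otimes\phi_v$ gives
\[
\E|e^\top B\phi_v|^2\le N^2\Big(\E\big[\langle e,e'\rangle^2\,|\langle\phi_v,\phi_{v'}\rangle|^2\big]\Big)^{1/2}\le CN^2d^{-1/2}.
\]
Summing over the finitely many $l$, we obtain
\begin{equation}\label{eq:signal}
\E[\,|Bh|^2\mid a_0]\le CV^2N^2,\qquad\E[\langle e,Bh\rangle^2\mid a_0]\le CV^2N^2d^{-1/2}.
\end{equation}

Split the tangent space into $T_1=\spn(w,Pa)$ and its orthogonal complement $T_2$ within the tangent space. The space $T_1$ has an orthonormal basis of at most two vectors of the form $Oe_0$, so the second bound in (\ref{eq:signal}) applies to it. Given $(w,Pa,a)$, the function $h$ is fixed, and $T_2$ is uniformly distributed in the orthogonal complement of these three vectors. So $T_2$ captures, in expectation, at most a share $k/(d-3)$ of $|Bh|^2$. Averaging over $a_0$ gives
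\[
\E\big[|PBh|^2\,1_\Omega\big]\le CN^2\big(d^{-1/2}+k/d\big).
\]

{\bf Step 5, conclusion.} Combine the last display with (\ref{eq:three}) and (\ref{eq:denominator}), and use $\rho\le1$ outside $\Omega$. This gives $\E\rho^2\le\eta:=C(d^{-1/2}+k/d)$ in every local experiment. By Lemma~\ref{lem:local}, $\E\rho^2\le2\eta$ in the random problem once $J$, and then $R$, are large. By Markov's inequality and (\ref{eq:acc}), with probability at least $1-\frac12-\frac1{16}$ the pieces and $G$ define a problem and a model with $\|\rho\|_2^2\le4\eta$ and $\|f(X)-Y\|_4\le\delta$.
\end{proof}

\section{Proof of Theorem \ref{thm:query}}\label{apx:query}

\begin{proof}
We use the random problem of Appendix~\ref{apx:random}. Put $t=\log(md)>1$ and $\tau=K\sqrt{dt}$, where $K=K(\delta)$ is large. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\tau]$ and to $0$ on $[2\tau,\infty)$. Let $\psi:\R\to[-1,1]$ be smooth with $\psi(v)=\sign v$ for $|v|\ge d^{-1/4}$. Define
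\[
f(x)=\sum_{j=1}^J\chi(|x-c_j|^2-d_\lambda)\;\psi(\langle w_j,x-c_j\rangle).
\]
With probability tending to one as $R\to\infty$, the supports of the summands are disjoint, and then $|f|\le1$. In that case $f(X)=Y$ unless $|a|^2-d_\lambda>\tau$, or $|\langle w,a\rangle|\le1$, or $\sign\langle w,a\rangle\ne Y$. These events have probabilities at most $2(1+\lambda^2)^2/K^2$, $1/\lambda$ and $1/\lambda$, the first by Chebyshev's inequality. Choosing $\lambda$, then $K$, and finally $R$ large gives $\Pb(f(X)\ne Y)\le\delta/4$.

We now bound $\rho$. We may assume $t\le d$, since otherwise the bound is trivial. In a local experiment, the query points $x+\Delta_1,\dots,x+\Delta_m$ are fixed. For $K$ large enough, chi-square, Gaussian and spherical tail bounds show that each of the inequalities
\[
\big||a|^2-d_\lambda\big|\le\tau,\qquad|\langle a,\Delta_i\rangle|\le C\sqrt t\,|\Delta_i|,\qquad|\langle w,\Delta_i\rangle|\le C\sqrt{t/d}\,|\Delta_i|
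\]
fails with probability at most $2e^{-t}$. So all of them hold with probability at least $1-6/d$. Assume that they do.

If $|a+\Delta_i|^2-d_\lambda>2\tau$, the summand of the test example vanishes near the $i$-th query. Otherwise $|\Delta_i|^2\le3\tau+C\sqrt t\,|\Delta_i|$. This implies $|\Delta_i|\le C(dt)^{1/4}$, and hence
\[
|\langle w,\Delta_i\rangle|\le\eta_0:=Ct^{3/4}d^{-1/4}.
\]
Except with probability $C\eta_0$, we also have $|\langle w,a\rangle|>\eta_0+d^{-1/4}$. Then, in a neighborhood of every query, the summand of the test example coincides with
\[
x+\Delta\ \mapsto\ \sign\langle w,a\rangle\cdot\chi(|a+\Delta|^2-d_\lambda).
\]
So, except with probability $C\eta_0+6/d$, the output of the method equals a vector $E^\circ$ that is a function of $(a,\sign\langle w,a\rangle)$ alone.

Given these two variables, the law of $P$ is invariant under orthogonal maps that fix $a$. Any unit vector $e\perp a$ determined by them therefore has $\E|Pe|^2\le k/(d-1)$. For the direction of $a$ itself, write $a=\sqrt{1+\lambda^2}\,Pg+(I-P)g$ with $g$ standard Gaussian and independent of $P$. Since $|a|\ge|g|$, we get $\E[|Pa|^2/|a|^2]\le(1+\lambda^2)k/d$. Together, $\E\rho(E^\circ)\le C\sqrt{k/d}$.

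Thus $\E\rho\le C(t^{3/4}d^{-1/4}+\sqrt{k/d})$ in every local experiment. Lemma~\ref{lem:local} and Markov's inequality yield a realization of the pieces with disjoint supports that satisfies both claims.
\end{proof}

\section{Proof of Proposition \ref{prop:chance}}\label{apx:chance}

\begin{proof}
Since $\sum_i|P_Ue_i|^2=k$ for the coordinate vectors $e_i$, there are $i\ne j$ with $\E|P_Ue_i|^2+\E|P_Ue_j|^2\le2k/d$. Let $F=\spn(e_i,e_j)$. Let $(r,\theta)$ be polar coordinates of $(x_i,x_j)$, centered at the corresponding coordinates of the baseline. For an integer $N$, put
\[
\tilde f=f+\delta\,e^{-1/r^2}\sin(N\theta).
\]
The perturbation is smooth, its gradient lies in $F$, and $\theta$ is constant along rays from the baseline. Hence each of the three methods returns $N\cos(N\theta)\,v(x)$ plus a vector that is bounded in $N$ for each $x$. Here $v(x)\in F$ does not depend on $N$. It is a positive multiple of the angular unit vector, multiplied entrywise by $x$ for Input $\times$ Gradient and by $x$ minus the baseline for Integrated Gradients. In each case it is nonzero almost everywhere.

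Since $s>0$, the angle $\theta(X)$ has a density, so $N|\cos(N\theta(X))|\to\infty$ in probability. The distance from the normalized explanation to $F$ therefore tends to zero in probability. Every unit vector $e\in F$ satisfies $|P_Ue|^2\le|P_Ue_i|^2+|P_Ue_j|^2$. The claim follows for large $N$.
\end{proof}

\section{Proof of Theorem \ref{thm:robust}}\label{apx:robust}

\begin{proof}
Let $p(x)=(1+\E f(x+\sigma\xi'))/2$, so that $\nabla p=S_\sigma f/2$ and $\Pb(\mathsf{Err}\mid U,X)=|p(X)-1_{Y=1}|$. Let $\Phi$ be the standard normal distribution function and $I=\Phi'\circ\Phi^{-1}$. Among $[0,1]$-valued functions of $\xi'$ with a given mean, the indicator of a half-space has the largest inner product with a given linear function. With (\ref{eq:sg}), this gives the known bound $|\nabla p|\le I(p)/\sigma$ \cite{bakry,salman}. Define
\[
H(t)=\int_0^t\frac{\min(v,1-v)}{I(v)}\,dv .
\]
Concavity of $I$ gives $0\le H'\le\sqrt{\pi/2}$. The substitution $v=\Phi(z)$ gives $H(1)=\int_\R\Phi(-|z|)\,dz=\sqrt{2/\pi}$.

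Let $g(u)=\E H(p(u+s\xi))$ and $\Psi=-\operatorname{div}(\pi_\mu\nu)/\pi_\mu$. The divergence theorem on $\M$ gives $\E\langle\nabla g(U),\nu(U)\rangle=\E[g(U)\Psi(U)]$. On the class $+1$ it gives $\E[1_{Y=1}\Psi(U)]=b$. Moreover, $\E|H(p(X))-H(1)1_{Y=1}|\le\sqrt{\pi/2}\,\varepsilon_\sigma$. Hence
\[
\E\langle\nabla g(U),\nu(U)\rangle\ge\sqrt{2/\pi}\,b-\sqrt{\pi/2}\,\kappa\,\varepsilon_\sigma .
\]
On the other hand, the chain rule and the bound on $\nabla p$ give
\[
\E\langle\nabla g(U),\nu(U)\rangle\le\sigma^{-1}\,\E\big[\min(p(X),1-p(X))\,\rho_\nu\big]\le\sigma^{-1}\,\E[\rho_\nu1_{\mathsf{Err}}].
\]
Under both classes $X'$ has a positive density, so $\varepsilon_\sigma>0$. Multiplying by $\sigma/\varepsilon_\sigma$ proves (\ref{eq:robust}).

{\bf Part (a).} The left side of (\ref{eq:robust}) is at most one, so $\varepsilon^\star_\sigma\ge e_\sigma/(1+\sqrt{\pi/2}\,\kappa\sigma)$. For the converse, take a smooth compactly supported $F$ on $\R^d$ that has the strict sign of $y$ on $\M\setminus\Gamma$. Near $\Gamma$, let it be the signed geodesic distance to $\Gamma$ composed with the nearest-point projection onto $\M$. Then $\nabla F=\nu$ on $\Gamma$. If $\M$ lies in a hyperplane $\{\langle e,x\rangle=c\}$ with $|e|=1$, let $F_t(x)=F(x)+t(\langle e,x\rangle-c)$ for $t\ge0$. Otherwise take only $t=0$. Let $f=\sign F_t$.

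Consider the point $u\in\M$ at signed distance $\sigma v$ from $u_0\in\Gamma$ along the normal geodesic. As $\sigma\to0$,
\[
F_t(u+\sigma\xi')/\sigma\ \to\ v+\langle\nu(u_0)+te,\xi'\rangle .
\]
So the error probability at $u$ tends to $\Phi(-|v|/\sqrt{1+t^2})$. By (\ref{eq:sg}), $\sigma S_\sigma f(u)$ tends to a positive multiple of $\nu(u_0)+te$. On $\M$, the Lipschitz function $|F_t|$ is at least a constant times the distance to $\Gamma$. Hence the error probability at any $u\in\M$ is at most $\Pb(|\xi'|\ge c'\operatorname{dist}(u,\Gamma)/\sigma)$ for some $c'>0$. Dominated convergence in tubular coordinates now gives
\[
\varepsilon_\sigma/e_\sigma\to\sqrt{1+t^2},\qquad\E[\rho\mid\mathsf{Err}]\to1/\sqrt{1+t^2}.
\]
The case $t=0$ gives the asymptotics of $\varepsilon_\sigma^\star$, and general $t$ gives the last claim.

{\bf Part (b).} Here $a=\sigma^2/s^2=1/(2q\sqrt d)$, so $(q-1)a\le1/2$. Use $\log(1+a)\ge a-a^2/2$ and $-\log(1-x)\le x+x^2$ for $x\in[0,1/2]$ in (\ref{eq:lr}). This gives $\log\E\Lambda^q\le dq^2a^2/2=1/8$. By H\"older's inequality,
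\[
\varepsilon_\sigma\le\varepsilon_0^{1-1/q}\,\|\Lambda\|_q\le e^{9/8}\varepsilon_0\le4\varepsilon_0.
\]
The assumption on $\varepsilon_0$ says that $\sqrt{\pi/2}\,\kappa\sigma\le e_\sigma/(8\varepsilon_0)$. So the right side of (\ref{eq:robust}) is at least $e_\sigma/(8\varepsilon_0)=e_s\,d^{-1/4}/(8\sqrt{2q}\,\varepsilon_0)$, and $8\sqrt2<12$.
\end{proof}

\end{document}
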